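# An exponential gap between the all-pair and multi-vector methods for multiclass learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multiclass problems in which every two of the $k$ classes are linearly separable with margin $\gamma$. An all-pair Perceptron with Max-Win voting learns them with at most $\binom k2/\gamma^2$ mistakes. We ask whether a well-chosen kernel lets a method with fewer weight vectors do as well, and we prove two results.

The first is that the multi-vector method cannot. For a margin $\gamma=1/\mathrm{poly}(k)$, it needs $2^{\Omega(k\log k)}$ features to represent these problems, and under every kernel it needs weights of norm $2^{\Omega(k\log k)}$.

The second gives the price of using $m$ weight vectors. For small margins, both the number of features and the norm are $\exp(\tilde\Theta(k^2/m))$, where logarithmic factors in $k$ and $1/\gamma$ are hidden. A bound polynomial in $k$ and $1/\gamma$ is possible only with all $\binom k2$ vectors.

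## 1 Introduction

A multiclass classifier is usually assembled from linear functions in one of two ways. The *multi-vector method*, like the One-against-All reduction, keeps a score for each class and predicts the class with the highest score. The *all-pair method*, or One-against-One, keeps a binary classifier for each pair of classes. Under the *Max-Win* rule, it predicts the class that wins the most comparisons.

The second method uses about $k^2/2$ weight vectors instead of $k$, and it has long been debated whether they are needed. Rifkin and Klautau [17] argue from experiments that One-against-All is just as accurate once it has a well-tuned kernel.

Supeesun and Fakcharoenphol [21] prove a theorem on the same side of the debate. In online learning, with or without importance weights, an all-pair Perceptron that adds up its pairwise scores makes the same predictions as the multi-vector Perceptron. They leave the analysis of Max-Win open, and report that it performs similarly in experiments.

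In this paper we show that with Max-Win the two methods are exponentially far apart, and that no choice of kernel closes the gap. (See Theorems 3 and 4.)

We then consider the range between the two methods. The relevant parameter is the dimension $m$ of the space spanned by the pairwise weight vectors. We prove upper and lower bounds showing that the cost is exponential in roughly $k^2/m$. (See Theorem 5.) Giving up even one of the $\binom k2$ dimensions makes the cost superpolynomial. (See Theorem 6.)

### 1.1 Organization

Section 2 gives the definitions, reviews earlier work, and states the results. Section 3 proves the upper bounds. Section 4 reduces the lower bounds to questions about polynomials, which Section 5 answers.

## 2 Problem setting

The label set is $\mathcal Y=\{1,\dots,k\}$ with $k\ge3$. In round $t$ the learner sees an instance $\mathbf x_t$ in the unit ball of $\mathbb R^n$ and predicts a label. It then receives the true label $y_t$ and an importance weight $c_t\in[0,c_{max}]$, and pays $c_t$ if it was wrong.

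Let $E$ be the set of pairs of classes, and let $N=|E|=\binom k2$. Weight vectors, variables and polynomials indexed by $E$ are stored for $i<j$ and extended anti-symmetrically, e.g., $\mathbf w^{ji}=-\mathbf w^{ij}$.

A *$\gamma$-problem* is a finite set $S$ of examples for which there are unit vectors $\mathbf u^{ij}$ with
$$\langle\mathbf u^{yj},\mathbf x\rangle\ge\gamma\qquad\text{for all }(\mathbf x,y)\in S,\ j\ne y.$$

### 2.1 All-pair classifiers

A *feature map* is any map $\phi$ from the unit ball of $\mathbb R^n$ to the unit ball of a Hilbert space. This covers every normalized kernel. A *classifier* is a family $W=(\mathbf w^e)_{e\in E}$ of vectors in that space, with $\|W\|^2=\sum_e\|\mathbf w^e\|^2$.

Max-Win predicts a class $i$ that maximizes the number of $j$ with $\langle\mathbf w^{ij},\phi(\mathbf x)\rangle>0$. We say that $W$ *separates* $S$ if
$$\langle\mathbf w^{yj},\phi(\mathbf x)\rangle>0\qquad\text{for all }(\mathbf x,y)\in S,\ j\ne y.$$
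It does so *with unit margin* if all these numbers are at least $1$. A class that wins all its comparisons is the unique Max-Win prediction. The weighted hinge loss is
$$\ell_t(W)=c_t\max_{j\ne y_t}\left(1-\langle\mathbf w^{y_tj},\phi(\mathbf x_t)\rangle\right)_+ .$$

### 2.2 Methods with fewer vectors

The *rank* of $W$ is the dimension of the span of its vectors. Many standard methods produce classifiers of low rank.

- A *multi-vector classifier* has $\mathbf w^{ij}=\mathbf w^i-\mathbf w^j$, so its rank is at most $k-1$. It separates $S$ exactly when the true class always has the strictly highest score.
- Consider an output code [1] with $m$ binary problems, in which every two classes are on opposite sides of some problem. If all the binary problems are solved, their weight vectors give a separating classifier of rank at most $m$.
- Suppose $m$ linear outputs send the classes into disjoint convex subsets of $\mathbb R^m$, such as sublevel sets of a convex loss. Hyperplanes between the classes give a separating classifier of rank at most $m+1$, after one constant feature is added.

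Let $\Gamma=\ln(1/\gamma)$ and fix $n=\lceil\gamma^{-3}\rceil$. We measure the cost of rank $m$ in two ways.

- $Q_m$ is the least dimension of a feature map under which every $\gamma$-problem is separated by some classifier of rank at most $m$. No margin is required.
- $C_m$ is the infimum of the numbers $C$ such that, under some feature map, every $\gamma$-problem is separated with unit margin by a classifier of rank at most $m$ with $\|W\|^2\le C$. The dimension is unrestricted.

Define $Q_{MV}$ and $C_{MV}$ in the same way for multi-vector classifiers. The feature map is chosen before the problem. The linear relations among the $\mathbf w^{ij}$ may depend on the problem, so learned codes are allowed. The identity map gives
$$Q_N\le n,\qquad C_N\le N/\gamma^2 .$$

### 2.3 Previous work

Our starting point is the following equivalence.

**Theorem 1 ([21])** *When started from zero with the same tie-breaking rule, the all-pair Perceptron with linear scoring and the multi-vector Perceptron make the same predictions.*

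Daniely, Sabato and Shalev-Shwartz compare the two hypothesis classes in the original space.

**Theorem 2 ([6])** *On every distribution, all-pair voting over halfspaces in $\mathbb R^n$ has approximation error at most that of multi-vector classifiers. For large enough $k$, it is strictly smaller on some distribution.*

They also show that the two classes have capacities $\tilde\Theta(nk^2)$ and $\tilde\Theta(nk)$. Comparing capacities can force only polynomially many features.

Diakonikolas, Iakovidis and Ma [7] show that the multi-vector Perceptron in the original space can need weights exponential in $k$, and they avoid this with pairwise voting. Their target is a limit of multi-vector classifiers, and their lower bound does not address other feature maps. Pairwise online learners are also used by Guruganesh *et al.* [10].

Lower bounds against all feature maps are known for binary problems [8, 16], including intersections of two majorities [5] and of two halfspaces [4]. Such bounds concern separating one class from all the others. They do not apply here, because $\mathbf w^{ij}$ only has to distinguish two classes, and every two-class part of a $\gamma$-problem is linearly separable.

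### 2.4 Our results

**1. The gap between the two methods.** Section 3.1 describes a Max-Win Perceptron whose weights stay in a given closed linear space $\mathcal W$ of classifiers. It satisfies the bound that [21], following Gentile [9], obtain for two classes. The proof is the standard one.

**Theorem 3** *Let $U\in\mathcal W$ satisfy $\sum_t\ell_t(U)\le L$ and $\|U\|^2\le C$. Then the total cost of the Max-Win Perceptron is at most*
$$L+c_{max}C+\sqrt{c_{max}LC}.$$
*In particular, with unrestricted weights and no kernel, its cost on a $\gamma$-problem is at most $c_{max}N/\gamma^2$.*

In the remaining theorems and their proofs we assume that $\gamma\le k^{-c_0}$, where $c_0$ is a sufficiently large absolute constant.

**Theorem 4** *Both $Q_{MV}$ and $C_{MV}$ are at least $\gamma^{-(k-2)/96}$.*

Take $\gamma=k^{-c_0}$. Max-Win then makes $\mathrm{poly}(k)$ mistakes, while $Q_{MV}$ and $C_{MV}$ are $2^{\Omega(k\log k)}$. A deterministic multi-vector learner with fewer than $Q_{MV}$ features can be made to err or tie in every round. Under any kernel, one that starts from zero and takes steps of bounded length can be made to suffer hinge loss above $1/2$ for $2^{\Omega(k\log k)}$ rounds.

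**2. The price of using $m$ vectors.**

**Theorem 5** *Let $2\le m\le N$, let $K$ be either $Q_m$ or $C_m$, and put $\epsilon=1104\ln k/\Gamma$. Then*
$$\frac1{576}\left(\frac Nm\right)^{1-\epsilon}\Gamma\ \le\ \ln K\ \le\ O\!\left(\frac Nm\,\Gamma^2\ln k\right).$$

An inverse polynomial margin makes $\epsilon$ as small a constant as we wish. When $\Gamma\ge\ln^2k$, we have $(N/m)^\epsilon=O(1)$, and the two sides agree up to a factor $O(\Gamma\ln k)$.

**Theorem 6** *If $m<N$, then both $Q_m$ and $C_m$ are at least $\exp\left(\Gamma^2/(8000\ln k)\right)$.*

Thus, for fixed $k$, both quantities are $\exp(\Theta(\Gamma^2))$ for every $2\le m<N$, and they drop to $\mathrm{poly}(1/\gamma)$ at $m=N$.

These lower bounds concern exact separation in the worst case. They do not cover learned features, or voting schemes that tolerate wrong binary classifiers and have non-convex decision regions.

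## 3 Learning with Max-Win

### 3.1 The algorithm

The update in [21] preserves the form $\mathbf w^{ij}=\mathbf w^i-\mathbf w^j$, so changing only the voting rule gains nothing. We update a single pair instead.

Start with $W_1=0$ and predict by Max-Win. After a mistake in round $t$, there is a $j\neq y_t$ with $\langle\mathbf w_t^{y_tj},\phi(\mathbf x_t)\rangle\le0$. Let $X_t$ be the classifier whose $(y_t,j)$ vector is $\phi(\mathbf x_t)$ and which is zero on all other pairs. Set
$$W_{t+1}\leftarrow W_t+c_t\,\mathrm{Proj}_{\mathcal W}(X_t).$$
In other rounds the weights do not change.

**Proof of Theorem 3:** Let $M$ be the total cost and $W$ the final classifier. Every $V\in\mathcal W$ has $\langle V,\mathrm{Proj}_{\mathcal W}X_t\rangle=\langle V,X_t\rangle$. Since $\langle W_t,X_t\rangle\le0$, an update raises $\|W_t\|^2$ by at most $c_t^2\le c_{max}c_t$. It raises $\langle U,W_t\rangle$ by at least $c_t-\ell_t(U)$. Hence
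$$M-L\le\langle U,W\rangle\le\sqrt{c_{max}CM}.$$
This gives $\sqrt M\le\sqrt L+\sqrt{c_{max}C}$. Substituting into the right side proves the bound. ∎

### 3.2 Using fewer vectors

We use Newman's approximation of the sign function [13] and clear denominators as in [2]. Klivans and Servedio [11] and Beygelzimer *et al.* [3] use these tools for intersections of halfspaces. The kernel below is, up to scaling, the one in [3].

**Proof of the upper bound in Theorem 5:** Let $\ell=\lceil\log_2(1/\gamma)\rceil$ and $d=\lceil\log_9(8k^2)\rceil$, and define
$$\sigma(a)=\prod_{t=0}^{\ell}(1+2^ta)^{2d}.$$
This polynomial is non-negative, and $\sigma(a)\ge1$ for $a\ge0$. If $a\in[\gamma,1]$, some $t$ has $1\le2^ta\le2$, so $\sigma(-a)\le9^{-d}\sigma(a)$. Its degree is $O(\Gamma\ln k)$, and its coefficients sum to $\exp(O(\Gamma^2\ln k))$.

Given a $\gamma$-problem, put $z_e=\langle\mathbf u^e,\mathbf x\rangle$. For $T\subseteq\mathcal Y$, define
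$$B_T=\prod_{e\subseteq T}\big(\sigma(z_e)+\sigma(-z_e)\big),\qquad \xi_T=\sum_{i\in T}i\prod_{l\in T\setminus\{i\}}\frac{\sigma(z_{il})}{\sigma(z_{il})+\sigma(-z_{il})}.$$
Then $B_T\ge1$, and both $B_T$ and $B_T\xi_T$ are polynomials in $z$.

Suppose $\mathbf x$ has label $y\in T$. In $\xi_T$, the product for $i=y$ is at least $1-k9^{-d}$, and every other product is at most $9^{-d}$. So $|\xi_T-y|\le2k^29^{-d}\le1/4$. For $i<j$ in $T$, the polynomial
$$P_{ij}=4\left(i+\tfrac12\right)B_T-4B_T\xi_T$$
is therefore at least $1$ on class $i$ and at most $-1$ on class $j$.

Split $\mathcal Y$ into $b=\max\{2,\lfloor\sqrt m\rfloor\}$ nearly equal groups. For each pair $\{i,j\}$, use a set $T$ that contains it and is a union of two groups. The $P_{ij}$ then span a space of dimension at most $2\binom b2\le m$. Since $|T|^2=O(N/m)$, their degree is at most $D=O((N/m)\Gamma\ln k)$. The absolute values of their coefficients sum to $\exp(O((N/m)\Gamma^2\ln k))$.

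Take $\phi(\mathbf x)=\bigoplus_{r\ge0}2^{-(r+1)/2}\mathbf x^{\otimes r}$, whose kernel is $1/(2-\langle\mathbf x,\mathbf x'\rangle)$. A monomial $z_{e_1}\cdots z_{e_r}$, with its factors in a fixed order, is represented by the vector $2^{(r+1)/2}\mathbf u^{e_1}\otimes\cdots\otimes\mathbf u^{e_r}$. Extending linearly gives a unit-margin classifier of rank at most $m$ with the claimed norm. Only the features of degree at most $D$ are used, and there are at most $(n+1)^D=\exp(O(D\Gamma))$ of them. ∎

The linear relations in this construction depend only on $k$ and $m$. Taking $\mathcal W$ to be the space they define, Theorem 3 turns the norm bound into a mistake bound.

## 4 From feature maps to polynomials

Let $\tau=\gamma^{1/8}$, so that $\tau\le k^{-16}$. We work with variables $z=(z_e)_{e\in E}$. The region where class $i$ wins is
$$\mathcal R_i=\{z\in[-1,1]^E: z_{il}\ge\tau\text{ for all }l\ne i\}.$$
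A *system* is an anti-symmetric family of real polynomials $P_{ij}(z)$ such that, for all $i\neq j$,

- **(P1)** $P_{ij}\ge-\tau$ on $\mathcal R_i$;
- **(P2)** $|P_{ij}|\ge1$ at some point of $[-2\tau,2\tau]^E$.

Its *degree* is the largest total degree of its members, which is at least $1$. Its *rank* is the dimension of their span. It is *multi-vector* if there are numbers $b_e>0$ such that the polynomials $g_e=b_eP_e$ satisfy $g_{ij}=g_{iv}+g_{vj}$ for all distinct $i,j,v$.

We need three known facts.

**Lemma 1 (Chebyshev and Markov, see [18])** *Let $h$ be a real polynomial of degree at most $d$ with $|h|\le1$ on $[-1,1]$. Then $|h(t)|\le(2|t|)^d$ for real $|t|\ge1$, and $|h'|\le d^2$ on $[-1,1]$.*

**Lemma 2 (Forster [8])** *Suppose a finite set in $\mathbb R^K$ has at least $K$ vectors, any $K$ of which are independent. Then there is an invertible $A$ such that the unit vectors $A\mathbf v/\|A\mathbf v\|$ have average outer product $I/K$.*

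**Lemma 3 (Bonami, see [14, Theorem 9.21])** *If $\psi$ is a real polynomial of degree at most $d$ on a Boolean cube and $q\ge2$, then $\|\psi\|_q\le q^{d/2}\|\psi\|_2$ under the uniform distribution.*

Lemma 3 also holds for vector-valued $\psi$, by the triangle inequality in $L^{q/2}$ applied to $\|\psi\|^2=\sum_r\psi_r^2$.

The next lemma averages over a family of problems, in the spirit of the symmetrization of [12]. Lemma 2 plays the same normalizing role as in [8, 16].

**Lemma 4** *Let $1\le K\le\exp(\gamma^{-1/4})$. Suppose that, under one feature map $\phi$, every $\gamma$-problem is separated by a classifier of rank at most $m$, and that either*

*(a) $\phi$ maps into $\mathbb R^K$, or*

*(b) these classifiers have unit margin and $\|W\|^2\le K$.*

*Then there is a system of rank at most $m$ and degree at most $48\ln K/\Gamma$. If the classifiers are multi-vector, so is the system.*

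**Proof:** Put $\eta=\exp(-\gamma^{-1/3})$ and $q=\gamma^{-1/2}$.

*The problems.* Let $p=\lfloor n/N\rfloor\ge n/k^2$ and $\mathcal X=\{-1,1\}^{E\times\{1,\dots,p\}}$. We view $\mathbf x\in\mathcal X$ as a unit vector of $\mathbb R^n$ by scaling it and padding with zeros. For $s,\mathbf x\in\mathcal X$, let
$$a_e(s,\mathbf x)=\frac1p\sum_{r=1}^ps_{e,r}x_{e,r}.$$
Let $S_s$ consist of the examples $(\mathbf x,y)$ with $a_{yl}(s,\mathbf x)\ge k\gamma$ for all $l\ne y$. The unit vector along block $e$ of $s$ has inner product $a_e/\sqrt N$ with the instance, so $S_s$ is a $\gamma$-problem. Every class occurs in it. Let $W_s$ be its separating classifier.

For $z\in[-1,1]^E$, let $\mathcal D_{s,z}$ be the product distribution on $\mathcal X$ with $\mathbb E\,x_{e,r}=\gamma^{1/2}z_es_{e,r}$. If $z\in\mathcal R_i$, each $a_{il}$ has mean at least $\gamma^{5/8}\ge2k\gamma$. By Hoeffding's inequality,
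$$\Pr_{\mathbf x\sim\mathcal D_{s,z}}\left[(\mathbf x,i)\notin S_s\right]\le k\exp(-pk^2\gamma^2/2)\le\eta.\tag{1}$$

*Normalization.* In case (a), separation consists of finitely many strict inequalities, so we may perturb the vectors $\phi(\mathbf x)$, $\mathbf x\in\mathcal X$, into general position. Since $|\mathcal X|\ge K$, we can apply Lemma 2, multiplying the weights by $(A^{-1})^\top$. We may thus assume that $\|\phi(\mathbf x)\|=1$ and that $\phi\phi^\top$ has average $I/K$ over $\mathcal X$.

In both cases, we then rescale each $\mathbf w_s^e$ to unit length. These steps preserve signs and rank.

*A common code.* View $W_s$ as the linear map sending the basis vector $\mathbf 1_e$ of $\mathbb R^E$ to $\mathbf w_s^e$. Let $\Pi_s$ be the orthogonal projection onto $(\ker W_s)^\perp$. It is an $N\times N$ matrix with entries in $[-1,1]$. By the pigeonhole principle, there is a set $\mathcal U\subseteq\mathcal X$ of density at least $(\eta/3)^{N^2}\ge\exp(-q)$ on which each entry varies by at most $\eta$.

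Fix $s_0\in\mathcal U$, and put $\tilde{\mathbf w}_s^e=W_s\Pi_{s_0}\mathbf 1_e$ for $s\in\mathcal U$. Since $W_s=W_s\Pi_s$, we have $\|\tilde{\mathbf w}_s^e-\mathbf w_s^e\|\le N\eta$. Every linear relation among the $\mathbf w_{s_0}^e$ also holds among the $\tilde{\mathbf w}_s^e$.

*Averaging.* With $s$ uniform in $\mathcal U$ and $\mathbf x\sim\mathcal D_{s,z}$, define
$$F_{ij}(z)=\mathbb E\,\langle\tilde{\mathbf w}_s^{ij},\phi(\mathbf x)\rangle,\qquad G_{ij}(z)=\mathbb E\,\langle\mathbf w_s^{ij},\phi(\mathbf x)\rangle^2.$$
Here $G_{ij}=G_{ji}\ge0$. The inner product in $G_{ij}$ lies in $[0,1]$ on class $i$, and it always lies in $[-1,1]$. So (1) gives
$$F_{ij}(z)\ge G_{ij}(z)-(N+2)\eta\qquad\text{for }z\in\mathcal R_i.\tag{2}$$

The Fourier expansion of $\phi$ gives
$$\mathbb E_{\mathbf x\sim\mathcal D_{s,z}}\phi(\mathbf x)=\sum_I\hat\phi(I)\prod_{(e,r)\in I}\gamma^{1/2}z_es_{e,r},\qquad\sum_I\|\hat\phi(I)\|^2\le1.$$
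Fix $z\in[-1,1]^E$, and let $\psi_d(s)$ be the sum of the terms with $|I|=d$. Then $\|\psi_d\|_2\le\gamma^{d/2}$, and Lemma 3 gives $\|\psi_d\|_q\le\gamma^{d/4}$. By Hölder's inequality and the density of $\mathcal U$,
$$\mathbb E_{s\in\mathcal U}\|\psi_d(s)\|\le\exp(1)\,\gamma^{d/4}.$$
So $F_{ij}$ is a polynomial whose homogeneous part of degree $d$ is bounded by $3\gamma^{d/4}$ on $[-1,1]^E$. The same argument with $\phi\otimes\phi$ in place of $\phi$ applies to $G_{ij}$. Writing $\le d$ for truncation to degree $d$, we obtain on this cube
$$|F_{ij}-F_{ij}^{\le d}|,\ |G_{ij}-G_{ij}^{\le d}|\ \le\ 4\gamma^{(d+1)/4}.\tag{3}$$

*A point where $G_{ij}$ is not small.* Let $z(t)$ have $z_{il}=t$ for all $l\ne i$, and be zero on the other pairs. We claim that some $t\in[\tau,2\tau]$ has
$$G_{ij}(z(t))\ge\beta:=K^{-3}/34.$$
In case (b), (1) gives $G_{ij}(z(\tau))\ge(1-\eta)/K$, which suffices.

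In case (a), the normalization gives $G_{ij}(0)=1/K$. Let $d=\lceil\ln K\rceil$. Lemma 1, rescaled to $[\tau,2\tau]$, yields a $t$ in this interval with $|G_{ij}^{\le d}(z(t))|\ge6^{-d}/K\ge17^{-d}$. By (3), $G_{ij}(z(t))\ge17^{-d}/2\ge\beta$.

*The system.* Let $D=\lfloor48\ln K/\Gamma\rfloor$ and $P_{ij}=(2/\beta)F_{ij}^{\le D}$. Since $(D+1)/4\ge3/16+3\ln K/\Gamma$, we have
$$4\gamma^{(D+1)/4}+(N+2)\eta\le4\gamma^{3/16}K^{-3}+(N+2)\eta\le\tau\beta/2.$$
By (2) and (3), $P_{ij}\ge(2/\beta)G_{ij}-\tau$ on $\mathcal R_i$. This gives (P1), and together with the claim it gives (P2).

The $P_e$ satisfy every linear relation among the $\mathbf w_{s_0}^e$. So their rank is at most $m$. In the multi-vector case, we take $b_e$ to be the length of $\mathbf w_{s_0}^e$ before rescaling. ∎

If $K>\exp(\gamma^{-1/4})$, then $\ln K\ge k^2\Gamma^2$, which exceeds all the claimed lower bounds. It therefore remains to bound the degree of systems.

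## 5 The lower bounds

### 5.1 The multi-vector method

The idea is to discard classes one at a time, and to show that each step forces the polynomials to grow by a large factor.

**Lemma 5** *Every multi-vector system has degree $D\ge(k-2)/2$.*

**Proof:** We may assume $D\le k$. Let $g_e=b_eP_e$ be as in the definition. For $T\subseteq\mathcal Y$ with $|T|\ge2$, let $X_T$ be the box of those $z\in[-1,1]^E$ that satisfy
$$z_{il}\ge-2\tau\qquad\text{for all }i\in T,\ l\ne i.$$
A coordinate $z_f$ with $f\subseteq T$ ranges over $[-2\tau,2\tau]$. Every other coordinate ranges over an interval of length at least $1$. The box grows as $T$ shrinks. Define
$$H(T)=\max_{i\ne j\in T}\ \max_{z\in X_T}|g_{ij}(z)|.$$
By (P2), $H(T)\ge b_e$ for every $e\subseteq T$.

Let $|T|\ge3$ and $H'=\max_{v\in T}H(T\setminus\{v\})$. Take distinct $i,j\in T$ and a pair $f\ne\{i,j\}$. There is a $v\in T\setminus\{i,j\}$ with $f\not\subseteq T\setminus\{v\}$. Applying Markov's inequality along $z_f$ in $X_{T\setminus\{v\}}$ gives
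$$|\partial g_{ij}/\partial z_f|\le2D^2H'\qquad\text{on }X_T.$$
For $f=\{i,j\}$, write $g_{ij}=g_{iv}+g_{vj}$ with $v\in T\setminus\{i,j\}$, and apply this bound to both terms. Thus every partial derivative of $g_{ij}$ is bounded by $4D^2H'$ on $X_T$.

By anti-symmetry, we can choose $i,j\in T$ and $z\in X_T$ with $g_{ij}(z)=-H(T)$. Replace each $z_{il}$ by $\max\{z_{il},\tau\}$. The new point $z'$ lies in $X_T\cap\mathcal R_i$, and $\|z'-z\|_1\le3k\tau$. By (P1), $g_{ij}(z')\ge-\tau H(T)$. Hence
$$(1-\tau)H(T)\le12k\tau D^2H',$$
and so $H(T)\le24k^3\tau H'\le\tau^{1/2}H'$.

Starting from $\mathcal Y$ and repeating this $k-2$ times gives a pair $T$ with $H(T)\ge\tau^{-(k-2)/2}H(\mathcal Y)$. On the other hand, $X_{\mathcal Y}=[-2\tau,2\tau]^E$. So Lemma 1, applied along lines through the origin, gives $H(T)\le\tau^{-D}H(\mathcal Y)$. ∎

Theorem 4 follows from Lemmas 4 and 5.

### 5.2 One vector fewer

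Here we evaluate the polynomials at widely separated scales, where a single monomial dominates. Geometric scales are also central to the lower bounds for intersections of two majorities [15, 20].

**Lemma 6** *Every system of rank less than $N$ has degree $D>\ln(1/(2\tau))/(10\ln k)$.*

**Proof:** Let $\theta=k^5$, and suppose that $2\tau\theta^{2D}\le1$. We show that the $P_e$ are linearly independent. Since $\theta-1\ge5N^2$,
$$\sum_{\nu\in\mathbb Z^E\setminus\{0\}}\theta^{-\|\nu\|_2^2}\le\left(1+\frac2{\theta-1}\right)^N-1\le\frac1{2N}.\tag{4}$$
Write $P_e=\sum_\nu p_{e,\nu}z^\nu$, and define
$$A_e(\nu)=|p_{e,\nu}|\,(2\tau)^{\|\nu\|_1}\theta^{\|\nu\|_2^2},\qquad A_e=\max_\nu A_e(\nu).$$
By (P2) and (4), $A_e\ge1/2$. Call an exponent $\mu$ *heavy* for $e$ if $A_e(\mu)\ge A_e/N$.

Let $\mu$ be heavy for $e=\{i,j\}$, where $i<j$. Consider the points with $|z_f|=2\tau\theta^{2\mu_f}$ for all $f$, and with arbitrary signs. These magnitudes lie in $[\tau,1]$. At each such point,
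$$|p_{e,\nu}z^\nu|=A_e(\nu)\,\theta^{\|\mu\|_2^2-\|\nu-\mu\|_2^2}.$$
By (4), the terms with $\nu\ne\mu$ have total size at most half that of the term $\mu$. So $P_e(z)$ has the sign of $p_{e,\mu}z^\mu$, and $|P_e(z)|\ge1/(4N)>\tau$.

By (P1), this sign is positive whenever $i$ wins all its comparisons, and negative whenever $j$ does. A pair $f\ne e$ misses one of $i$ and $j$, so flipping $z_f$ does not stop that class from winning. Hence $\mu_f$ is even for every $f\ne e$. Since both signs occur, $\mu_e$ is odd. In particular, an exponent is heavy for at most one pair.

Now suppose $\sum_e\beta_eP_e=0$, with some $\beta_e\neq0$. Choose $e$ and $\mu$ to maximize $|\beta_e|A_e(\mu)$. The coefficient of $z^\mu$ cancels, so some $f\ne e$ has
$$|\beta_f|A_f(\mu)\ge|\beta_e|A_e(\mu)/N\ge|\beta_f|A_f/N.$$
The middle term is positive, so $\beta_f\ne0$. Then $\mu$ is heavy for both $e$ and $f$, a contradiction. ∎

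The bound in Lemma 6 is at least $\Gamma/(160\ln k)$. With Lemma 4, this proves Theorem 6.

### 5.3 The trade-off

Discarding one class at a time gives only about $k$ growth steps. To reach $k^2/m$ we need a contribution from a typical pair. We maximize a determinant against a slowly growing penalty; the maximizers are weighted Fekete points [19]. We then repeatedly halve the set of classes that may win.

Two analytic lemmas are used. Let $0<\alpha\le1/4$ and $\kappa=1/\cos(\pi\alpha)$. Then $\kappa\le\sqrt2$. Also $\kappa-1\le7\alpha^2$, since $(\kappa-1)/\alpha^2$ increases with $\alpha$. The first lemma is a classical Phragmén–Lindelöf estimate.

**Lemma 7** *Let $b>0$. If a univariate polynomial satisfies $|h(t)|\le A\exp(b|t|^\alpha)$ on $[0,\infty)$, or on $(-\infty,0]$, then $|h(\zeta)|\le A\exp(\kappa b|\zeta|^\alpha)$ for all $\zeta\in\mathbb C$.*

**Proof:** By reflection, assume the first case. The function $h(\zeta)\exp(-\kappa b(-\zeta)^\alpha)$ is holomorphic off $[0,\infty)$. We have $\mathrm{Re}(-\zeta)^\alpha\ge|\zeta|^\alpha/\kappa$, with equality in the limit on either side of the slit. So the function tends to zero at infinity and has boundary values of modulus at most $A$. Apply the maximum principle. ∎

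**Lemma 8** *Let $R=4^{-1/\alpha}k^{-2}$. Suppose a polynomial satisfies*
$$|h(z)|\le A\exp\Big(\frac1\alpha\sum_f|k^2z_f|^\alpha\Big)$$
*on a closed orthant of $\mathbb R^E$. Then $|h(z)-h(0)|\le2A\|z\|_1/R$ for all $z\in\mathbb R^E$ with $\|z\|_1\le R/2$.*

**Proof:** Apply Lemma 7 to each variable in turn. The bound then holds on $\mathbb C^E$, with an extra factor $\kappa$ in the exponent.

To estimate the coefficient of $z^\mu$, set the variables that do not occur in it to zero, and use Cauchy's estimate with radius $\kappa^{-1/\alpha}k^{-2}$ in the others. At most $\|\mu\|_1$ variables occur, and $\kappa\exp(1)\le4$. So the coefficient has modulus at most $AR^{-\|\mu\|_1}$. The terms of degree $d$ therefore have total size at most $A(\|z\|_1/R)^d$. Sum over $d\ge1$. ∎

We can now prove the main degree bound.

**Lemma 9** *Every system of rank at most $m\le N$ has degree $D$ with*
$$12D\ge(N/m)^{1-\epsilon},\qquad\epsilon=138\ln k/\ln(1/\tau).$$

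**Proof:** We may assume $12D\le N/m$. Put
$$\alpha=\frac{2\ln(12D)}{\ln(1/\tau)}\le\frac14,\qquad M=(3D)^{1/\alpha}.$$
With $R$ as in Lemma 8,
$$\tau M/R=\tau^{1/2}k^2\le k^{-6}\le1/(8mN).\tag{5}$$

Let $g_e(z)=P_e(z/M)$, and let $h_1,\dots,h_r$ be a basis of the span of the $g_e$, where $r\le m$. For a tuple $Z=(z^1,\dots,z^r)$ of points of $\mathbb R^E$, put
$$\Delta(Z)=\det\big(h_s(z^t)\big)_{s,t}.$$
This is a non-zero polynomial. It has total degree at most $mD$, and degree at most $D$ in each variable. For $F\subseteq E$, let
$$J_F(Z)=\sum_{f\in F}\sum_{t=1}^r|z^t_f|^\alpha.$$
We write $J_f$ for $J_{\{f\}}$, and $E(T)$ for the set of pairs inside $T$.

*Stages.* A stage consists of a set $T\subseteq\mathcal Y$, a cone $\Omega\subseteq\mathbb R^E$, and penalties $\lambda_f$, with the following properties.

- $\Omega$ is a product of lines and closed half-lines. Its coordinates in $E(T)$ are unrestricted, and $z_{il}\ge0$ on $\Omega$ for $i\in T$ and $l\notin T$.
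- The penalties have a common value $\Lambda$ on $E(T)$, and $1\le\lambda_f\le\Lambda$ for all $f$.

At each stage we choose $Z\in\Omega^r$ to maximize
$$\Psi(Z)=\alpha\ln|\Delta(Z)|-\sum_f\lambda_fJ_f(Z).$$
A maximizer with $\Delta(Z)\ne0$ exists, because $\Omega$ has non-empty interior and $\Psi$ tends to $-\infty$ at infinity. The *load* of the stage is $\bar J=J_{E(T)}(Z)/|E(T)|$.

*The size of a maximizer.* Take a set of variables in which $\Delta$ has total degree at most $d$. Let $J$ be the sum of $\lambda_f|z_f^t|^\alpha$ over these variables. Multiplying them by $u\ge0$ keeps $Z$ in $\Omega^r$, and turns $\Delta$ into a polynomial $h(u)$ of degree at most $d$. By maximality, for $0\le u\le1/2$,
$$|h(u)|\le|h(1)|\exp\big(J(u^\alpha-1)/\alpha\big)\le|h(1)|\exp(-0.63J).$$
Lemma 1 gives $|h(1)|\le6^d\max_{[0,1/2]}|h|$. Hence $J\le3d$.

Applied to a single variable, this shows that $|z_f^t|\le M$ at every stage. The first stage has $T=\mathcal Y$, $\Omega=\mathbb R^E$ and all $\lambda_f=1$. Applied to all the variables, the bound shows that its load is at most $3mD/N$.

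*Halving.* Suppose $|T|\ge3$. By averaging, there is a $T'\subset T$ of size $\lceil|T|/2\rceil$ with $J_{E(T')}(Z)\le|E(T')|\bar J$. Let $B$ be the set of pairs joining $T'$ to $T\setminus T'$. Since $|E(T)|\le6|E(T')|$, we have $J_B(Z)\le6|E(T')|\bar J$.

Form $\Omega'$ by adding the constraints $z_{il}\ge0$ for $i\in T'$ and $l\in T\setminus T'$. Raise the penalties on $E(T')$ to $(1+\alpha)\Lambda$. The new objective is $\Psi'=\Psi-\alpha\Lambda J_{E(T')}$. Let $Z'$ be its maximizer on $(\Omega')^r$.

The inequality $\Psi'\le\Psi'(Z')$ is a bound on $|\Delta|$ of the form in Lemma 7. Apply that lemma in turn to each variable $z_f^t$ with $f\in B$. This removes the new sign constraints, at the price of multiplying the penalties on $B$ by $\kappa$. Evaluating the resulting bound at the old maximizer $Z$ gives
$$\Psi(Z)-\alpha\Lambda J_{E(T')}(Z)-(\kappa-1)\Lambda J_B(Z)\le\Psi'(Z').$$
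Since $Z'\in\Omega^r$, we also have
$$\Psi'(Z')\le\Psi(Z)-\alpha\Lambda J_{E(T')}(Z').$$
Combining the two,
$$J_{E(T')}(Z')\le J_{E(T')}(Z)+\frac{\kappa-1}\alpha J_B(Z)\le(1+42\alpha)\,|E(T')|\,\bar J.$$
So one halving multiplies the load by at most $1+42\alpha$.

After at most $\log_2k\le1.5\ln k$ halvings we reach a pair $T=\{i,j\}$. At this last stage,
$$\Lambda\le k^{2\alpha},\qquad\bar J=\sum_t|z_{ij}^t|^\alpha\le k^{63\alpha}\cdot\frac{3mD}N.\tag{6}$$

*The last stage.* We show that this load cannot be small, because $g=g_{ij}$ has to respond to the sign of $z_{ij}$. Let
$$\omega(z)=\exp\Big(-\frac1\alpha\sum_f\lambda_f|z_f|^\alpha\Big).$$
Write $Z[t\to z]$ for $Z$ with $z^t$ replaced by $z$. By Cramer's rule,
$$g(z)\Delta(Z)=\sum_tg(z^t)\,\Delta(Z[t\to z]).$$
For $z\in\Omega$, maximality gives $|\Delta(Z[t\to z])|\,\omega(z)\le|\Delta(Z)|\,\omega(z^t)$. Let $a$ be the point $z^t$ with the largest $|g(z^t)|\,\omega(z^t)$, and put $A=m|g(a)|$. Then
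$$|g(z)|\,\omega(z)\le A\,\omega(a)\qquad\text{for }z\in\Omega.$$

We have $\omega(a)\le1$ and $\omega(a+z)\ge\omega(a)\omega(z)$, and $\Omega$ is closed under addition. So both $|g(z)|$ and $|g(a+z)|$ are at most $A/\omega(z)$ on $\Omega$. Since $\Omega$ contains an orthant and $\Lambda\le k^{2\alpha}$, Lemma 8 applies to both polynomials.

By (P2) and (5), $|g(z)|\ge1$ at a point with $\|z\|_1\le2N\tau M\le R/2$. As $|g(0)|\le A$, Lemma 8 for $g(z)$ gives $1\le2A$. That is,
$$|g(a)|\ge1/(2m).\tag{7}$$
Lemma 8 for $g(a+z)$ gives
$$|g(a')-g(a)|\le|g(a)|/2\qquad\text{whenever }\|a'-a\|_1\le R/(4m).\tag{8}$$

Exchanging $i$ and $j$ if necessary, assume $g(a)<0$. Obtain $a'$ from $a$ by replacing each $a_{il}$ with $\max\{a_{il},\tau M\}$. All coordinates of $a$ lie in $[-M,M]$, so $a'/M\in\mathcal R_i$. By (P1) and (7),
$$g(a')\ge-\tau>-1/(4m)\ge g(a)/2.$$
So (8) forces $\|a'-a\|_1>R/(4m)$.

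We already had $a_{il}\ge0$ for $l\notin\{i,j\}$. Therefore, by (5),
$$\|a'-a\|_1\le|a_{ij}|+k\tau M\le|a_{ij}|+R/(8m).$$
It follows that $|a_{ij}|\ge R/(8m)\ge4^{-1/\alpha}k^{-6}$, and hence $\bar J\ge k^{-6\alpha}/4$.

Comparing with (6) gives $12D\ge(N/m)\,k^{-69\alpha}$. Finally, $k^{69\alpha}=(12D)^\epsilon\le(N/m)^\epsilon$. ∎

Since $\ln(1/\tau)=\Gamma/8$, Lemmas 4 and 9 give the lower bound in Theorem 5.
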